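# NO ACTIVE-CONSTRAINT LOGIC PREVENTS SUPERPOLYNOMIAL CYCLING IN BOUNDED-STEP GRADIENT PROJECTION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An active-constraint logic decides which of the constraints satisfied as equalities are retained for the next step. This paper bounds the number of changes of the active set needed by the best possible logic on a smooth, strongly convex function subject to $m$ nonnegativity constraints. Two kinds of step are allowed. One is a variable-metric projection step with a uniformly bounded metric and a bounded line search. The other is exact minimization on the active subspace within a bounded radius.

For every choice of these bounds and all large $m$, there is a problem on which every logic makes at least $m^{\sqrt{\log\log m}/30}$ changes before the initial error is halved. This holds even if the logic knows the whole problem and drops many constraints at once. Conversely, on every problem of this class some logic attains any prescribed accuracy with $m^{O(\log m)}$ changes. The objective function in the lower bound is not quadratic, and unrestricted steps to the subspace minimum are not covered.

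## SYMBOLS

| Symbol | Meaning |
|---|---|
| $f(z)$ | Objective function |
| $x_1,\dots,x_m$ | Constrained components of $z$ |
| $W$ | Set of constraints taken as active |
| $W+i$ | The set $W\cup\{i\}$ |
| $P_W$ | Projection which sets the components $x_i$, $i\in W$, to zero |
| $\nu$ | Bound on the metric and on the step |
| $K_1,\dots,K_L$ | A schedule (Chapter 3) |
| $\log$ | Logarithm to base 2 |

## 1. INTRODUCTION

A gradient-projection process needs a rule for releasing constraints. Fletcher (Ref. 1) releases one only when no further progress is possible with the current active set. Rosen (Ref. 2) releases one when the estimated gain is large enough. Sargent and Murtagh (Ref. 3) release Kuhn-Tucker violators until none remains. Lenard's experiments (Ref. 4) favor early release, but a constraint released early may soon have to be taken back. Devices such as Zoutendijk's (Ref. 5) keep this cycling from destroying convergence. They do not supply a polynomial bound on it.

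Das (Ref. 6) looked for a cure in the logic itself. He derived rules for dropping several constraints so that the projected direction violates none of them, and he expected this property to suppress cycling. The question behind his work is how little cycling a logic can achieve. In particular, can some logic keep the number of changes polynomial in the number of constraints, at least on convex problems?

Exponential examples are known for particular rules, beginning with Klee and Minty (Ref. 7). For convex quadratic problems, see De Loera, Haddock and Rademacher (Ref. 8) and Disser and Mosis (Ref. 9). Disser, Loho, Maat and Mosis (Ref. 10) treat classes of rules which use limited information.

The closest earlier results concern all rules at once. Disser and Mosis (Ref. 11) proved such a bound for polynomial objectives on the cube. Bach, Disser, Huiberts and Mosis (Ref. 12) obtained one for the *maximization* of a convex quadratic on a polytope. These bounds are exponential and concern an edge-following process. Both depend on the nonconvexity of the problem, since a segment leading to a much better point is made to start in a worsening direction. In a convex problem every such segment starts downhill.

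The main result here is a superpolynomial bound for all logics on convex problems with simple bounds.

> For every $\nu\ge1$ and all sufficiently large $m$, there is an infinitely differentiable, strongly convex function of $m+1$ variables, $m$ of them nonnegative, and a starting point, such that every $\nu$-bounded run which halves the error changes its active set at least $m^{\sqrt{\log\log m}/30}$ times.

A $\nu$-bounded run is defined in Chapter 2. The definition restricts the steps and leaves the logic free. Some restriction on the steps is necessary, since the segment to the solution is itself a feasible descent step. The function depends on $\nu$ but not on the logic. It is badly conditioned and is not claimed to have a short description.

Chapter 3 shows that a convex function can impose a prescribed *schedule* of active sets on every logic. Schedules are the set-system form of the connected layer families of Eisenbrand, Hähnle, Razborov and Rothvoß (Ref. 13), studied in the Polymath 3 project (see Ref. 14). The examples in those references have at most quadratic length, which is too short here. Long schedules are therefore constructed in full in Chapter 4. They serve as a tool, and no priority is claimed for their existence.

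Chapter 5 gives the main theorem. It also adapts the recursion of Kalai and Kleitman (Refs. 15 and 16) to show that $m^{O(\log m)}$ changes always suffice.

## 2. REVIEW OF GRADIENT PROJECTION

The problem is to minimize a twice continuously differentiable, strongly convex function $f(z)$ subject to

$$x_i\ge0,\qquad i=1,\dots,m, \tag{1}$$

where the $x_i$ are components of $z$. The *error* at $z$ is $f(z)$ minus the constrained minimum.

A *run* is a finite sequence of pairs $(z_k,W_k)$. Each $z_k$ is feasible, the constraints in $W_k$ hold as equalities at $z_k$, and the step $s_k=z_{k+1}-z_k$ satisfies $P_{W_k}s_k=s_k$. A *change* is an index $k$ with $W_{k+1}\ne W_k$. Any number of simultaneous additions and deletions counts as one change. Nothing is assumed about how the sets $W_k$ are chosen.

**Definition.** Let $\nu\ge1$. A run is *$\nu$-bounded* if each step $s$, taken from $(z,W)$, is of one of the following kinds.

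**(A) Projection step.** Here $s=\alpha d$ with $\alpha\ge0$, where $d$ minimizes
$$\nabla f(z)^Td+\tfrac12d^TH^{-1}d\quad\text{subject to}\quad P_Wd=d.$$
The symmetric matrix $H$ may vary from step to step and has its eigenvalues in $[1/\nu,\nu]$. Either $\alpha\le\nu$ or $\|s\|\le\nu$. In addition,

$$f(z)-f(z+s)\ge-\nabla f(z)^Ts/\nu\qquad\text{or}\qquad\nabla f(z+s)^Ts\le0. \tag{2}$$

**(B) Exact step within a radius.** For some $0<\Delta\le\nu$, the vector $d$ minimizes $f(z+d)$ subject to $P_Wd=d$ and $\|d\|\le\Delta$. If $z+d$ is feasible, then $s=d$. Otherwise the step ends at the last feasible point of the segment, and a blocking constraint enters the next active set.

The first alternative in (2) is Armijo's condition. The second includes exact line search on a bounded interval, cut short by a constraint if necessary.

Only the following consequences of the definition are used in the lower bound. Condition (i) is a form of the descent condition of Absil, Mahony and Andrews (Ref. 17).

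**Lemma 1.** Let $f(z)=\Phi(Az)$, where $A$ is nonsingular and $\Phi$ is convex. Suppose that the Hessian of $\Phi$ has its eigenvalues in $[M_1,M_2]$, $M_1>0$, on the set $\{\Phi\le f(z_0)\}$. Put
$$\kappa=\nu^2\max(\nu,\,2M_2/M_1),$$
which does not depend on $A$. Along a $\nu$-bounded run from $z_0$, the function $f$ does not increase, and each step satisfies at least one of the following:

(i) $\|s_k\|\le\kappa\,[f(z_k)-f(z_{k+1})]$.

(ii) $\|s_k\|\le\kappa$, and $\|P_{W_k}\nabla f\|\le1$ at $z_k$ or at $z_{k+1}$.

(iii) $\|s_k\|\le\kappa$ and $W_{k+1}\ne W_k$.

**Proof.** Consider a step of kind (A) and write $g=P_W\nabla f(z)$. Then $g=-P_WH^{-1}d$ and $-g^Td=d^TH^{-1}d\ge\|d\|^2/\nu$. Hence

$$\|g\|/\nu\le\|d\|\le\nu\|g\|,\qquad -\nabla f(z)^Ts\ge\|g\|\,\|s\|/\nu^2. \tag{3}$$

Suppose the second alternative in (2) holds. Then $\chi(a)=f(z+as)$ is nonincreasing on $[0,1]$, and $\chi''$ lies between $M_1\|As\|^2$ and $M_2\|As\|^2$ there. Therefore

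$$\chi(0)-\chi(1)=-\chi'(1)+\int_0^1a\chi''(a)\,da\ \ge\ -\frac{M_1}{2M_2}\chi'(0).$$

Under either alternative, then, $f$ decreases by at least $\|g\|\,\|s\|/\kappa$. If $\|g\|>1$, this gives (i). Otherwise (3) gives $\|s\|\le\nu^2$, and (ii) holds.

A step of kind (B) has length at most $\nu$ and, by convexity, does not increase $f$. If it is blocked, (iii) holds. If not, $g^+=P_W\nabla f(z+s)$ is a nonpositive multiple of $s$. Convexity gives $f(z)-f(z+s)\ge\|g^+\|\,\|s\|$, so (i) or (ii) holds. ∎## 3. SCHEDULES OF ACTIVE SETS

A *complex* is a family of subsets of a finite set which contains the empty set and all subsets of its members.

**Definition.** A *schedule* of length $L$ is a sequence of complexes $K_1,\dots,K_L$ on one set such that

$$K_{j'}\cap K_{j''}\subseteq K_j\qquad\text{whenever } j'\le j\le j''. \tag{4}$$

It is *forcing* if no maximal member of any $K_j$ belongs to a complex with a different index.

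The members of $K_j$ will be the active sets available at time $j$. Condition (4) reflects convexity: a face which is available at two times is available between them.

**Theorem 1.** Suppose that a forcing schedule of length $L$ exists on $\{1,\dots,m\}$, and let $\nu\ge1$. There is an infinitely differentiable, strongly convex $f$ on $\mathbb R^{m+1}$, and a starting point, such that every $\nu$-bounded run for (1) which halves the error has at least $\lfloor L/2\rfloor$ changes. The starting point and the solution are both strictly feasible.

**Proof.** A function $\Phi(t,y)$, with $t\in\mathbb R$ and $y\in\mathbb R^m$, is constructed first and rescaled afterwards.

*(a) The function.* Put $B=4(L+1)$. Call $[j-\frac14,j+\frac14]$ *window $j$*. In each window $j=1,\dots,L$, choose $m$ disjoint closed intervals of length $1/(4m)$, called the *slots* $(j,1),\dots,(j,m)$.

Choose a smooth curve $p(t)$ in $\mathbb R^m$ which equals $(B,\dots,B)$ outside $[\frac12,L+\frac12]$. On slot $(j,i)$, let $p_i=-\frac14$ and let all other components equal $B$.

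For a nonempty set $S$, let $j_-(S)$ and $j_+(S)$ be the first and last indices with $S\in K_j$. If there are none, put $j_-(S)=L+1$ and $j_+(S)=0$. Define the affine functions

$$a_S=t-j_+(S)-\tfrac12-\sum_{i\in S}y_i,\qquad b_S=j_-(S)-\tfrac12-t-\sum_{i\in S}y_i .$$

Let $\psi$ be a smooth convex function which vanishes on $(-\infty,0]$, is positive on $(0,\infty)$, and satisfies $\psi(\frac14)>B^2$. Let $\varphi(v)=\sqrt{1+v^2}-1$. Choose $\rho>0$ with $\rho\sum_i|p_i''(t)|\le1$ for all $t$. Put

$$\begin{aligned}\Phi(t,y)={}&(t-B)^2+\rho\sum_i\varphi\big(y_i-p_i(t)\big)\\&+\psi\big(t^2+\|y\|^2-(m+1)B^2\big)+\sum_{S\ne\emptyset}\big[\psi(a_S)+\psi(b_S)\big].\end{aligned} \tag{5}$$

Since $|\varphi'|\le1$, the second derivative of the first line in a direction $(a,v)$ is at least

$$a^2+\rho\sum_i\varphi''(y_i-p_i)\,(v_i-p_i'a)^2 .$$

This is positive for $(a,v)\ne0$. All terms in the second line are convex, and the first of them has Hessian at least $2\psi'(1)I$ outside a ball. Thus $\Phi$ is strongly convex.

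The function is nonnegative and vanishes at $(B,B,\dots,B)$. The starting point is $(0,B,\dots,B)$, where $\Phi=B^2$. Let $\Omega$ be the compact set $\{\Phi\le B^2\}$. Halving the error requires $(t-B)^2\le B^2/2$, and hence $t>L+1$.

*(b) Available active sets.* Let $(t,y)\in\Omega$, with $t$ in window $j$ and $y_i=0$ for $i\in W$. Then $W\in K_j$. Otherwise (4) gives $j>j_+(W)$ or $j<j_-(W)$. One of $a_W,b_W$ is then at least $\frac14$, so $\Phi>B^2$.

*(c) A constraint which can be added prevents stationarity.* Suppose in addition that $y\ge0$, that $t$ is in slot $(j,i)$, and that $i\notin W$ and $W+i\in K_j$. Let $y^*$ equal $0$ on $W$, $-\frac14$ at $i$, and $B$ elsewhere.

The second line of (5) vanishes at $(t,y^*)$. Its first term is zero because the point lies in $[-B,B]^{m+1}$. If $S\subseteq W+i$, then $j_-(S)\le j\le j_+(S)$ and the sum of $y^*$ over $S$ is at least $-\frac14$. If $S\not\subseteq W+i$, that sum is at least $B-\frac14$. In both cases $a_S\le0$ and $b_S\le0$.

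Comparison of the first lines of (5) now gives

$$\Phi(t,y)-\Phi(t,y^*)\ge\rho\,\varphi(\tfrac14).$$

Let $D$ be the diameter of $\Omega\cup[-B,B]^{m+1}$. Since $y-y^*$ vanishes on $W$, convexity implies

$$\|P_W\nabla_y\Phi(t,y)\|\ge g_0,\qquad\text{where } g_0=\rho\,\varphi(\tfrac14)/D . \tag{6}$$

*(d) Scaling.* Let $\kappa$ be the constant of Lemma 1 for $\Phi$ on $\Omega$. Put

$$\Theta=8m\kappa(B^2+L+2),\qquad f(u,x)=\Phi(u/\Theta,\ 2x/g_0).$$

Lemma 1 applies to $f$ with the same $\kappa$. Write $t=u/\Theta$. Consider a feasible point with $f\le B^2$ at which the constraints in $W$ hold as equalities. If $t$ is in slot $(j,i)$ and $\|P_W\nabla f\|\le1$, then (b) and (6) give

$$W\in K_j,\qquad\text{and either } i\in W\ \text{ or }\ W+i\notin K_j. \tag{7}$$

*(e) Counting changes.* Take a $\nu$-bounded run which halves the error. It may be assumed to have at most $L$ changes. The steps satisfying (i) or (iii) of Lemma 1 then have total length at most $\kappa(B^2+L)$. Every step has length at most $\kappa B^2<\Theta/4$.

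Let $k_0=0$, and let $k_j$ be the first index at which $t>j+\frac12$. Call the steps numbered $k_{j-1},\dots,k_j-1$ *passage $j$*. The passages are consecutive and disjoint, and passage $j$ crosses the whole of window $j$.

Measured in $u$, a slot has length $2\kappa(B^2+L+2)$. After a length $\kappa$ is removed from each end, the remainder is still too long to be covered by steps satisfying (i) or (iii). Some step of passage $j$ satisfying (ii) therefore meets this remainder, and both its endpoints lie in the slot. So for each $i$, some step of passage $j$ uses an active set satisfying (7).

Suppose that a single set $W$ were used throughout passages $j$ and $j+1$. By (7) for $i=1,\dots,m$, it would be a maximal member of $K_j$. It would also belong to $K_{j+1}$, which the forcing property excludes. Each of the pairs of passages $(1,2),(3,4),\dots$ therefore contains a change. ∎

## 4. LONG SCHEDULES

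### 4.1 Introduction

A forcing schedule of superpolynomial length is needed. Section 4.2 builds a schedule on a very large set, in which each time is marked by a comparatively large fraction of the elements. Section 4.3 uses this schedule repeatedly. The cost of a repetition depends only on that fraction, and the size of the large set is paid for once.

Throughout, $\mu(S)$ is the fraction of the underlying set occupied by $S$. Pairs used as time indices are ordered lexicographically.

### 4.2 Marked Schedules

Fix an integer $q\ge2$ and a number $\varepsilon>0$ with $q\varepsilon\le\frac14$.

**Definition.** A schedule $K_1,\dots,K_L$ on $T$ is *marked with strength $\delta$* if there are sets $J_j\subseteq T$, with $\mu(J_j)=\varepsilon$, such that the following hold.

- **(M1)** Every member $S$ of every $K_j$ has $\mu(S)\le\varepsilon$.
- **(M2)** Every member of $K_j$ is contained in some $S\in K_j$ with $\mu(S\cap J_j)\ge\delta$.
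- **(M3)** If $S\in K_{j'}$ and $j'\ne j$, then $\mu(S\cap J_j)\le2q\varepsilon^2$.

**Lemma 2.** If a marked schedule of length $L$ and strength $\delta$ exists on $T$, then one of length $qL$ and strength $\delta/8$ exists on a set of $4|T|^q$ elements.

**Proof.** *(a) Construction.* The new set consists of four copies of $T^q$, indexed by $c$ modulo 4. The new times are pairs $(\tau,j)$, where $\tau=1,\dots,q$ is called the *stage*.

At stage $\tau$, each copy is partitioned into *blocks*, each block is partitioned into *cells*, and the copy has an *allowance* $\theta$. These are given by the following table.

| | Even copies | Odd copies |
|---|---|---|
| A block fixes coordinates | $\tau+1,\dots,q$ | $1,\dots,\tau-1$ |
| A cell fixes coordinates | $\tau,\dots,q$ | $1,\dots,\tau$ |
| Allowance $\theta$ | $(q-\tau)\varepsilon$ | $(\tau-1)\varepsilon$ |

The cells of a block are indexed by $T$, through coordinate $\tau$. The *trace* of a set $X$ in a block is the subset of $T$ indexing the cells which $X$ meets. "Most blocks" will mean all but a fraction at most $\theta$ of the blocks of the copy.

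For a given $X$, a copy at stage $\tau$ is called

- *light* if $X$ fills at most a fraction $\varepsilon$ of every block;
- *blank* if the trace is empty in most blocks;
- *holding* if, in most blocks, the trace has measure at most $\varepsilon$ and $X$ fills at most a fraction $\varepsilon$ of each cell;
- *running at $j$* if the trace belongs to $K_1\cup\dots\cup K_j$ in most blocks, and belongs to $K_j\cup\dots\cup K_L$ in most blocks. The two exceptional sets of blocks may differ.

Each property passes to subsets of $X$. A blank copy is also holding, and is running at every $j$.

Put $X$ in $K'_{(\tau,j)}$ if, at stage $\tau$, all copies are light and there is a *mode* $c$ such that

$$c\ \text{is running at } j,\qquad c-1\ \text{is holding},\qquad c+1\ \text{and}\ c+2\ \text{are blank}. \tag{8}$$

These families are complexes. Call $X$ *idle at $\tau$* if, at that stage, all copies are light, one is holding, and the other three are blank. Such a set belongs to $K'_{(\tau,j)}$ for every $j$.

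*(b) Behavior at other stages.* Let $X\in K'_{(\tau,j)}$. Two facts will be used.

**(F1)** Even copies are blank at all stages before $\tau$. Odd copies are blank at all stages after $\tau$.

By (8) and (M1), the trace has measure at most $\varepsilon$ in most blocks of each copy. So $X$ meets at most a fraction $\theta+\varepsilon$ of the cells. In an even copy these cells are the blocks of stage $\tau-1$, whose allowance is $\theta+\varepsilon$. The copy is therefore blank at $\tau-1$, and the argument can be repeated. Odd copies are symmetric.

**(F2)** At every stage after $\tau$, the set $X$ fills at most a fraction $\varepsilon$ of each cell and each block of an even copy. The same holds for odd copies at every stage before $\tau$.

Indeed, those cells and blocks are unions of blocks of stage $\tau$, and the copy is light at $\tau$.

*(c) Condition (4).* Let $X$ belong to $K'_{(\sigma,j')}$ and $K'_{(\tau,j'')}$, where $(\sigma,j')<(\tau,j'')$.

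Suppose first that $\sigma=\tau$. If the same mode $c$ serves at both times, then copy $c$ is running at every $j$ between $j'$ and $j''$, as required. If the modes $c,c'$ differ, then every copy outside $\{c-1,c\}\cap\{c'-1,c'\}$ is blank. This intersection has at most one element. Such an element equals $c-1$ or $c'-1$ and so is holding. Thus $X$ is idle at $\tau$.

Suppose next that $\sigma<\tau$. At any stage strictly between them, (F1) and (F2) make all four copies blank and light, so $X$ is idle there.

At stage $\tau$, the odd copies are blank by (F1) applied at $\sigma$. By (8), at most one even copy is not blank, and its trace has measure at most $\varepsilon$ in most blocks. By (F2) applied at $\sigma$, that copy is holding. Thus $X$ is idle at $\tau$. Exchanging the roles of even and odd copies shows that $X$ is idle at $\sigma$. This proves (4).

*(d) The marks.* Let $J'_{(\tau,j)}$ consist of the points, in all four copies, whose coordinate $\tau$ lies in $J_j$. Its measure is $\varepsilon$. Lightness gives (M1).

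For (M2), let $X\in K'_{(\tau,j)}$ have mode $c$. By (4), the trace belongs to $K_j$ in a fraction at least $1-2\theta\ge\frac12$ of the blocks of copy $c$. In each such block, enlarge the trace to a set $S$ given by (M2), and fill all cells indexed by $S$. The copy remains running at $j$, and it remains light by (M1). The enlarged set meets $J'_{(\tau,j)}$ in measure at least $\frac14\cdot\frac12\cdot\delta$.

For (M3), let $X\in K'_{(\sigma,j')}$ with $(\sigma,j')\ne(\tau,j)$. If $\sigma\ne\tau$, then (F1) or (F2) applies to each copy at stage $\tau$. The set $X\cap J'_{(\tau,j)}$ therefore occupies at most a fraction $q\varepsilon^2$ of each copy.

If $\sigma=\tau$, the fraction it occupies is at most $\theta\varepsilon+\varepsilon^2\le q\varepsilon^2$ in a blank or holding copy. In the running copy it is at most $2\theta\varepsilon+2q\varepsilon^2\le4q\varepsilon^2$, by (M3) for the given schedule. The average over the four copies is at most $\frac74q\varepsilon^2$. ∎

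**Corollary 1.** For every integer $h\ge1$ there is a marked schedule on a set $T$, with

$$L=2^{h^2},\qquad\delta=2^{-7h-4},\qquad\log|T|\le(4h+6)2^{h^2}, \tag{9}$$

in which the bound in (M3) equals $\delta/8$.

**Proof.** Take $q=2^h$ and $\varepsilon=2^{-4h-4}$. On a set of $1/\varepsilon$ elements, let $J_1$ consist of one element and let $K_1=\{\emptyset,J_1\}$. This is a marked schedule of length 1 and strength $\varepsilon$. Apply Lemma 2 $h$ times. Then $\delta=8^{-h}\varepsilon$ and $2q\varepsilon^2=\delta/8$. Each application multiplies $2+\log|T|$ by at most $q$. ∎

### 4.3 Repetition

Fix the schedule of Corollary 1 and put

$$R=128/\delta^2=2^{14h+15}.$$

Call a subset of $T$ *small* if its measure is at most $\delta/2$. Call $S$ *full at $j$* if $S\in K_j$ and $\mu(S\cap J_j)\ge\delta$. By (M3), a set is full at no more than one index. The next lemma is a standard sampling argument.

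**Lemma 3.** There are maps $\pi_1,\dots,\pi_R:T\to T$ with the following property. Whenever $S$ is full at $j$ and $Z$ is small, all $\omega\in T$ outside some small set satisfy

$$\#\{r:\pi_r(\omega)\in(S\cap J_j)\setminus Z\}\ge\delta R/4, \tag{10}$$

$$\#\{r:\pi_r(\omega)\in S\cap J_{j'}\}<\delta R/4\qquad\text{for all } j'\ne j. \tag{11}$$

**Proof.** Choose all values $\pi_r(\omega)$ independently and uniformly. The count in (10) has mean at least $\delta R/2$, and each count in (11) has mean at most $\delta R/8$. By Chernoff's bounds, each of these $L$ conditions fails with probability at most $e^{-\delta R/24}$. Since $\ln L\le1/\delta$, a given $\omega$ fails some condition with probability at most $e^{-13/(3\delta)}$.

Different elements fail independently. For fixed $S$ and $Z$, the probability that more than $\delta|T|/2$ of them fail is thus at most $2^{|T|}e^{-13|T|/6}$. There are at most $4^{|T|}$ pairs $(S,Z)$, and $e^{13/6}>8$. So suitable maps exist. ∎

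**Definition.** Let each element $e$ of a set $E$ carry a label $\ell(e)\in T$. A schedule $G_1,\dots,G_N$ on $E$ is *flexible* if the following holds. Whenever $X\in G_a$ is empty or also belongs to some $G_{a'}$ with $a'\ne a$, and $Z\subseteq T$ is small, there is an $e\notin X$ with $\ell(e)\notin Z$ and $X+e\in G_a$.

A flexible schedule is forcing.

**Lemma 4.** If a flexible schedule of length $N$ exists on $E$, then one of length $LN$ exists on $R|E|$ elements.

**Proof.** Replace each $e$ by elements $(e,1),\dots,(e,R)$, and give $(e,r)$ the label $\pi_r(\ell(e))$. For a set $X$ of new elements, define

$$X^j=\{e:\ \text{at least }\delta R/4\text{ of the elements }(e,r)\in X\text{ have labels in }J_j\}.$$

Put $X$ in $G'_{(j,a)}$ if

$$\ell(X)\in K_j,\qquad X^j\in G_a,\qquad X^{j'}=\emptyset\ \text{ for all } j'\ne j. \tag{12}$$

These conditions pass to subsets.

Suppose $X$ belongs to two of the new complexes. If their first indices agree, condition (4) follows from that for the $G_a$. If their first indices differ, then every $X^j$ is empty, and (4) follows from that for the $K_j$. So the new sequence is a schedule.

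Now let $X\in G'_{(j,a)}$ be empty or belong to a second complex, and let $Z$ be small. By the same two cases, $X^j$ is empty or belongs to some $G_{a'}$ with $a'\ne a$. Use (M2) to choose a set $S\supseteq\ell(X)$ which is full at $j$.

The labels violating (10) or (11) form a small set. Flexibility therefore supplies an $e\notin X^j$ such that $X^j+e\in G_a$ and $\omega=\ell(e)$ satisfies (10) and (11).

Since $e\notin X^j$, inequality (10) gives an element $(e,r)\notin X$ whose label lies in $(S\cap J_j)\setminus Z$. Add this element to $X$. All labels remain in $S$. The set $X^j$ gains at most $e$. By (11), no other $X^{j'}$ gains $e$. Thus (12) still holds, and the new schedule is flexible. ∎

### 4.4 Conclusion

Take $E=T$, label each element by itself, and let $G_1$ contain all subsets of $E$. This is a flexible schedule of length 1. Applying Lemma 4 $k$ times gives a forcing schedule on a set $E$ with

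$$\log(\text{length})=h^2k,\qquad\log|E|\le(4h+6)2^{h^2}+(14h+15)k. \tag{13}$$

## 5. THE BEST POSSIBLE LOGIC

### 5.1 Lower Bound

**Theorem 2.** There is an $m_0$ such that, for every $m\ge m_0$ and $\nu\ge1$, there is an infinitely differentiable, strongly convex $f$ on $\mathbb R^{m+1}$ and a feasible starting point with the following property. Every $\nu$-bounded run for (1) which halves the error has at least

$$m^{\sqrt{\log\log m}/30}$$

changes of the active set.

**Proof.** Let $h$ be the largest integer with $(4h+6)2^{h^2}\le\frac12\log m$, and let
$$k=\left\lfloor\frac{\log m}{28h+30}\right\rfloor.$$
By (13), $|E|\le m$. Elements belonging to no member of any complex may be added to make $|E|=m$.

Since $h=(1+o(1))\sqrt{\log\log m}$, the logarithm of the length of the schedule is

$$h^2k=\big(\tfrac1{28}+o(1)\big)\sqrt{\log\log m}\,\log m .$$

Theorem 1 completes the proof. ∎

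Every change alters the status of at least one of the $m$ constraints. In each of these runs, therefore, some single constraint is dropped and taken back a superpolynomial number of times.

### 5.2 Upper Bound

The bound of Theorem 2 cannot be made exponential. The proof follows the recursion of Refs. 15 and 16, with projection steps in place of pivots. The logic uses the minimum values of $f$ on faces, so this is an existence result.

**Theorem 3.** Let $f$ be twice continuously differentiable and strongly convex, and let $\eta>0$. From any feasible point of (1) there is a 1-bounded run which reduces the error to at most $\eta$ with at most $(2m+1)^{2+\log m}$ changes.

**Proof.** Let $M\ge1$ bound the eigenvalues of the Hessian on the initial level set. Use steps $\alpha d$, where $d=-P_W\nabla f$ and $\alpha$ is the largest feasible value not exceeding $1/M$. These steps are of kind (A) with $\nu=1$, and each lowers $f$ by at least $\frac12\|d\|\,\|s\|$.

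Call a sequence of steps with one active set a *phase*. Let $v(W)$ be the minimum of $f$ over the feasible points at which the constraints in $W$ hold as equalities.

*(a) Leaving a face.* Suppose that $v(W+i)>v(W)$, and let $z^*$ attain $v(W+i)$. The Kuhn-Tucker conditions give $\partial f/\partial x_i<0$ at $z^*$. Choose $a,r>0$ such that $\partial f/\partial x_i\le-a$ within distance $2r$ of $z^*$.

Decrease $\eta$ so that $\eta<ar/2$ and every feasible point of the face $W+i$ with $f\le v(W+i)+\eta$ lies within $r$ of $z^*$. One value of $\eta$ serves for all of the finitely many pairs $(W,i)$.

From such a point, start with the active set $W$, add blocking constraints, and drop none. Within distance $2r$ of $z^*$, constraint $i$ does not block and $\|d\|\ge a$. Each unblocked step there lowers $f$ by at least $a^2/(2M)$. The run therefore leaves this ball in finitely many steps and at most $m$ phases. By then $f$ has fallen by at least $ar/2$, so $f<v(W+i)$.

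*(b) Recursion.* Define

$$N(0)=1,\qquad N(b)=N(b-1)+2N(\lfloor b/2\rfloor)+m .$$

Let $W$ and $U$ be disjoint, and start at a feasible point of the face $W$ in the level set. The claim is that at most $N(|U|)$ phases, all retaining $W$, lead to a point where

$$f\le v(W)+\eta\qquad\text{or}\qquad x_i=0\ \text{ for some } i\notin W\cup U. \tag{14}$$

For $U=\emptyset$, keep the active set $W$. Either a constraint blocks, or the values converge to the minimum on the subspace, which is at most $v(W)$.

For $|U|=b\ge1$, let $U'$ consist of $\lfloor b/2\rfloor$ members $i$ of $U$ with the largest values $v(W+i)$. Proceed as follows, stopping as soon as (14) holds.

1. Apply the claim to $(W,U')$. This reaches $x_i=0$ for some $i\in U\setminus U'$.
2. Apply it to $(W+i,\ U\setminus\{i\})$. This reaches $f\le v(W+i)+\eta$.
3. Since (14) does not yet hold, $v(W+i)>v(W)$. Use (a) to reach $f<v(W+i)$. No constraint in $U'+i$ can hold as an equality thereafter.
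4. Apply the claim to $(W,\ U\setminus(U'+i))$. By step 3, this ends in (14).

The set $U\setminus(U'+i)$ has at most $\lfloor b/2\rfloor$ members, so the claim follows by induction.

For $W=\emptyset$ and $U=\{1,\dots,m\}$, condition (14) says that the error is at most $\eta$. Put $\bar N=N+m/2$. Summing the recurrence gives $\bar N(b)\le(2b+1)\bar N(\lfloor b/2\rfloor)$. Hence

$$N(m)\le(1+m/2)(2m+1)^{1+\log m}\le(2m+1)^{2+\log m}.\qquad∎$$

## 6. CONCLUSIONS

For smooth, strongly convex problems with $m$ nonnegativity constraints and $\nu$-bounded runs, the worst-case number of changes which the best logic needs to halve the error lies between

$$m^{\Omega(\sqrt{\log\log m})}\qquad\text{and}\qquad m^{O(\log m)}.$$

No choice between most-constrained and least-constrained strategies, and no safe-dropping test or anticycling rule, can make this number polynomial in such a process. The obstacle is not a shortage of multiplier information. It persists when the logic knows the solution, and even when no constraint is active there.

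The result leaves open the corresponding question for convex quadratic programming with full steps to the subspace minimum. That is the setting of the computations in Ref. 6, and the question is stated as open in Ref. 11. The result also gives no bound for the simplex method. The exact growth rate between the two bounds above remains to be determined.

## REFERENCES

1. Fletcher, R., "A General Quadratic Programming Algorithm," *Journal of the Institute of Mathematics and Its Applications* 7, 1971, pp. 76-91.
2. Rosen, J. B., "The Gradient Projection Method for Nonlinear Programming. Part I: Linear Constraints," *SIAM Journal* 8, 1960, pp. 181-217.
3. Sargent, R. W. H., and Murtagh, B. A., "Projection Methods for Non-Linear Programming," *Mathematical Programming* 4, 1973, pp. 245-268.
4. Lenard, M. L., "A Computational Study of Active Set Strategies in Nonlinear Programming with Linear Constraints," *Mathematical Programming* 16, 1979, pp. 81-97.
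5. Zoutendijk, G., *Methods of Feasible Directions*, Elsevier, Amsterdam, 1960.
6. Das, A., *An Active-Constraint Logic for Nonlinear Programming*, Ph.D. dissertation, Virginia Polytechnic Institute and State University, 1982.
7. Klee, V., and Minty, G. J., "How Good Is the Simplex Algorithm?" in *Inequalities III*, Academic Press, 1972, pp. 159-175.
8. De Loera, J. A., Haddock, J., and Rademacher, L., "The Minimum Euclidean-Norm Point in a Convex Polytope: Wolfe's Combinatorial Algorithm Is Exponential," *Proceedings of STOC*, 2018.
9. Disser, Y., and Mosis, N., "Wolfe's Minimum-Norm-Point Method Generalizes the Simplex Method," arXiv:2611.12680, 2026.
10. Disser, Y., Loho, G., Maat, M., and Mosis, N., "Lower Bounds for Ranking-Based Pivot Rules," arXiv:2512.16684; preliminary version in *Proceedings of STACS*, 2026.
11. Disser, Y., and Mosis, N., "An Unconditional Lower Bound for the Active-Set Method on the Hypercube," *Proceedings of IPCO*, 2025; arXiv:2502.18019.
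12. Bach, E., Disser, Y., Huiberts, S., and Mosis, N., "An Unconditional Lower Bound for the Active-Set Method in Almost-Linear Programming," arXiv:2507.16648; quadratic case in *Proceedings of SODA*, 2026.
13. Eisenbrand, F., Hähnle, N., Razborov, A., and Rothvoß, T., "Diameter of Polyhedra: Limits of Abstraction," *Mathematics of Operations Research* 35, 2010, pp. 786-794.
14. Santos, F., "Recent Progress on the Combinatorial Diameter of Polytopes and Simplicial Complexes," *TOP* 21, 2013, pp. 426-460.
15. Kalai, G., and Kleitman, D. J., "A Quasi-Polynomial Bound for the Diameter of Graphs of Polyhedra," *Bulletin of the American Mathematical Society* 26, 1992, pp. 315-316.
16. Kalai, G., "Upper Bounds for the Diameter and Height of Graphs of Convex Polyhedra," *Discrete and Computational Geometry* 8, 1992, pp. 363-372.
17. Absil, P.-A., Mahony, R., and Andrews, B., "Convergence of the Iterates of Descent Methods for Analytic Cost Functions," *SIAM Journal on Optimization* 16, 2005, pp. 531-547.
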